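# Error Bounds for Semidefinite Feasibility Problems under Optimal Scaling: Sharp Dimension Dependence for Bounded Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit constants in the radial-type error bounds of Nishijima, Li, and Lourenço depend on the basis in which a semidefinite feasibility problem is written. We determine how far a change of basis can reduce error bound constants. For strictly feasible problems of order $n$ with bounded feasible sets, we construct instances that are equally bad in every basis. They show that the worst-case Lipschitz constant on the affine constraint space, after an optimal congruence, is exactly $\sqrt{n(n-1)}$ when $n-1$ is an odd prime power, and is $(1+o(1))n$ in general. For blocks of orders $n_1,\dots,n_k$, the worst case has order $(n_1^2+\dots+n_k^2)^{1/2}$, which is only $\sqrt n$ for linear programming. Without strict feasibility, we show that every problem with a nonempty bounded feasible set has a congruent copy whose radial modulus functions involve no condition numbers. The two dimension-dependent coefficients in the underlying two-step estimate are asymptotically optimal. As an application, we find the exact worst-case rate of optimally scaled alternating projections in the strictly feasible bounded case, for the same orders $n$.

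**Key words.** Error bounds, semidefinite feasibility problems, preconditioning, conference matrices, alternating projections

## 1 Introduction

Let $\mathcal S^n_+$ be the positive semidefinite cone in the space $\mathcal S^n$ of real symmetric matrices of order $n$. Given an affine space $\mathcal V\subseteq\mathcal S^n$, the *semidefinite feasibility problem* asks for a point of $\mathcal X:=\mathcal V\cap\mathcal S^n_+$, a set that we always take to be nonempty. An *error bound* controls the forward error $\operatorname{dist}(X,\mathcal X)$ by the backward error
$$\mathcal E_{\rm b}(X):=\max\{\operatorname{dist}(X,\mathcal V),\operatorname{dist}(X,\mathcal S^n_+)\},$$
with distances taken in the Frobenius norm.

A global Lipschitz error bound holds if $\mathcal X$ is bounded and contains a positive definite matrix [18, 22]. In general, Sturm [20] proved a local Hölder bound with exponent $2^{-d}$, where the singularity degree $d$ counts facial reduction steps [4]. See [12, 14] for other cones. Nishijima, Li, and Lourenço [15] recently made the constants explicit as functions of $\|X\|_{\rm F}$, which they call *radial modulus functions*. They also found families with $d\in\{0,1\}$ on which their bounds are tight up to a constant factor as $n\to\infty$.

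These constants are built from three ingredients: the eigenvalues of a feasible matrix, the eigenvalues of facial reduction certificates, and an angle between affine spaces. All three change under a congruence $X\mapsto PXP^\top$, although a congruence preserves the cone and yields an equivalent problem. Such *scalings* are a standard way to precondition conic problems [3, 17], and Xiong and Freund [21] showed that barrier Hessian scalings improve the guarantees of first-order methods. The tight examples in [15] concern one fixed basis, so they do not limit what scaling can achieve. This raises the following question. *How small can an error bound constant be made by the best congruence, and which dependence on the dimension survives every congruence?*

Optimally scaled condition measures have been studied for linear programming [8, 10]. Those measures control all right-hand sides at once and are unbounded in fixed dimension. Here, as in [15], the affine space is fixed. We know of no earlier sharp lower bound in this setting that holds for all congruences.

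Let $H(\mathcal V)$ be the least constant for which
$$\operatorname{dist}(X,\mathcal X)\le H(\mathcal V)\operatorname{dist}(X,\mathcal S^n_+)\quad\text{for all }X\in\mathcal V,\tag{1.1}$$
and let $H^*(\mathcal V)$ be the infimum of $H(P\mathcal VP^\top)$ over invertible $P$. The best constant in terms of $\mathcal E_{\rm b}$ on the whole space is within $1$ of $2H(\mathcal V)$ (Lemma 2.2). We call $\mathcal V$ a *bounded Slater instance* if $\mathcal X$ is bounded and contains a positive definite matrix.

Our contributions are the following.

1. Firstly, we prove that the supremum of $H^*$ over bounded Slater instances equals $\sqrt{n(n-1)}$ when $n-1$ is an odd prime power, and equals $(1+o(1))n$ for general $n$ (Corollary 4.3). The upper bound follows quickly from known properties of the analytic center. The new part is a family of instances, built from conference matrices, on which no congruence does better. The order $n$ persists for all normalized unitarily invariant norms. The same family shows that the bound of [15] for $d=0$ is asymptotically tight with constant $1$, where [15] obtained $1/6$.

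2. Secondly, we treat block diagonal problems with blocks of orders $n_1,\dots,n_k$ and total order $n\ge2$. With $D=\sum_i n_i^2$, the supremum over bounded Slater instances lies between $\sqrt D/15$ and $\sqrt{2D}$ (Theorems 3.3 and 4.6). Thus linear and semidefinite systems are separated by a factor of order $\sqrt n$. The separation disappears for strictly feasible subspaces, where the order is $\sqrt n$ for every block structure with $n\ge3$ (Theorem 4.7).

3. Thirdly, we drop strict feasibility and assume only that $\mathcal X$ is bounded. Let $r$ be the largest rank of a feasible matrix. After a suitable congruence, a two-step error estimate holds whose only dimension-dependent coefficients are $\sqrt{r(r-1)}$ and $\sqrt2\,(n-r)^{1/4}$ (Theorem 3.4). For $d\ge2$, the term with Sturm's exponent receives an arbitrarily small coefficient. For $1\le r<n$, the second coefficient is optimal. So is the first when $r-1$ is an odd prime power, and asymptotically for general $r$ (Theorem 4.8).

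4. Fourthly, when $n-1$ is an odd prime power, we show that the worst-case contraction factor of optimally scaled alternating projections on bounded Slater instances is exactly $1-1/(n(n-1))$. For linear systems it is at most $1-1/(2n)$ (Theorem 5.1).

Section 2 collects notation and elementary tools. Section 3 constructs the scalings, and Section 4 gives the matching examples. Section 5 treats alternating projections, and Section 6 discusses limitations.

## 2 Preliminaries

### 2.1 Notation

Fix positive integers $n_1,\dots,n_k$, and put $n:=\sum_i n_i$ and $D:=\sum_i n_i^2$. Let $\mathcal M\subseteq\mathcal S^n$ consist of the block diagonal matrices with these block orders, and let $\mathcal K:=\mathcal M\cap\mathcal S^n_+$. The case $k=1$ gives $\mathcal S^n_+$, and the case $k=n$ gives $\mathbb R^n_+$.

We use the trace inner product. The Frobenius, operator, and nuclear norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_{\rm nuc}$. A distance without a subscript is a Frobenius distance, and $\operatorname{proj}_{\mathcal C}$ is the corresponding projection onto $\mathcal C$. We write $X=X_+-X_-$ with $X_+=\operatorname{proj}_{\mathcal K}X$, so that $X_-\in\mathcal K$ and $\|X_-\|_{\rm F}=\operatorname{dist}(X,\mathcal K)$. The coordinate vectors are denoted by $e_j$.

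For an affine space $\mathcal V\subseteq\mathcal M$, we put $\mathcal X:=\mathcal V\cap\mathcal K$ and $\mathcal L:=\mathcal V-\mathcal V$. Orthogonal complements are taken in $\mathcal M$. A *scaling* is an invertible block diagonal matrix $P$ with the given block orders, and $\mathcal V^P:=P\mathcal VP^\top$. When a scaled problem is under discussion, $\mathcal X$, $\mathcal L$, and $\mathcal E_{\rm b}$ refer to that problem.

### 2.2 Faces and facial reduction

Each face of $\mathcal S^n_+$ consists of the positive semidefinite matrices whose range lies in a given subspace of $\mathbb R^n$. By facial reduction [4] (see also [15, Section 2.2]), every feasible problem has a chain of faces
$$\mathcal F:=\mathcal F_{d+1}\subsetneq\dots\subsetneq\mathcal F_1=\mathcal S^n_+\tag{2.1}$$
and matrices $Z_1,\dots,Z_d$ with the following properties. Each $Z_i$ lies in the dual cone of $\mathcal F_i$, is orthogonal to every element of $\mathcal V$, and satisfies $\mathcal F_{i+1}=\mathcal F_i\cap\{Z_i\}^\perp$. Moreover, $\mathcal V$ meets the relative interior of $\mathcal F$.

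The least possible $d$ is the *singularity degree*. The face $\mathcal F$ is the minimal face containing $\mathcal X$. It is isomorphic to $\mathcal S^r_+$, where $r$ is the largest rank in $\mathcal X$.

### 2.3 Error bounds

The notions of Section 1 extend to $\mathcal K$ in place of $\mathcal S^n_+$.

**Definition 2.1 (Optimally scaled constants).** We put $H^*(\mathcal V):=\inf_P H(\mathcal V^P)$, where $P$ ranges over scalings. We write $\Lambda(\mathcal K)$ for the supremum of $H^*(\mathcal V)$ over bounded Slater instances $\mathcal V\subseteq\mathcal M$.

**Lemma 2.2.** *Let $H=H(\mathcal V)$ be finite. The least $\kappa\ge0$ such that $\operatorname{dist}(X,\mathcal X)\le\kappa\,\mathcal E_{\rm b}(X)$ on $\mathcal M$ satisfies $2H-1\le\kappa\le2H+1$.*

*Proof.* The point $\operatorname{proj}_{\mathcal V}X$ is within $\mathcal E_{\rm b}(X)$ of $X$ and within $2\mathcal E_{\rm b}(X)$ of $\mathcal K$. This gives the upper bound. For $X\in\mathcal V$ and $\epsilon=\operatorname{dist}(X,\mathcal K)$, the midpoint $M=(X+X_+)/2$ satisfies
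$$\mathcal E_{\rm b}(M)=\epsilon/2,\qquad \operatorname{dist}(M,\mathcal X)\ge\operatorname{dist}(X,\mathcal X)-\epsilon/2.\tag{2.2}$$
This gives the lower bound. ∎

The next identity underlies Robinson's error bound [18] and [15, Lemma 3.2]. It is verified by substitution.

**Lemma 2.3.** *Let $X\in\mathcal V$, $U\in\mathcal X$, and $\epsilon\ge0$ satisfy $X+\epsilon U\succeq0$. Then $Y:=(X+\epsilon U)/(1+\epsilon)$ belongs to $\mathcal X$, and $X-Y=\epsilon(Y-U)$.*

## 3 Error bounds after scaling

We proceed in three stages. *We first move the analytic center to the identity. For several blocks, we replace this scaling by a weighted determinant maximization. Finally, we handle singular problems by adding a graded scaling along the chain (2.1).*

### 3.1 Scaling by the analytic center

The radius $\sqrt{n(n-1)}$ below is the classical outer radius around the analytic center [5, 19].

**Proposition 3.1.** *Every bounded Slater instance has a scaling $P$ such that $H(\mathcal V^P)\le\sqrt{n(n-1)}$ and, for all $X\in\mathcal V^P$,*
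$$\operatorname{dist}_{\rm op}(X,\mathcal X)\le(n-1)\operatorname{dist}_{\rm op}(X,\mathcal K),\qquad \operatorname{dist}_{\rm nuc}(X,\mathcal X)\le2(n-1)\operatorname{dist}_{\rm op}(X,\mathcal K).$$

*Proof.* Let $U$ maximize the determinant on $\mathcal X$, so that $U^{-1}\in\mathcal L^\perp$. Take $P=U^{-1/2}$. Then $I\in\mathcal V^P$, and the trace equals $n$ on $\mathcal V^P$. The eigenvalues of a feasible $Y$ are nonnegative and sum to $n$. Hence
$$\|Y-I\|_{\rm F}^2\le n^2-n,\qquad\|Y-I\|_{\rm op}\le n-1,\qquad\|Y-I\|_{\rm nuc}\le2(n-1).$$
Now apply Lemma 2.3 with the feasible matrix $I$ and $\epsilon=\operatorname{dist}_{\rm op}(X,\mathcal K)\le\operatorname{dist}(X,\mathcal K)$. ∎

### 3.2 Scaling for several blocks

With several blocks it pays to let the matrix $U$ in Lemma 2.3 depend on $X$. For $\mathbb R^n_+$, the following lemma is a form of John's theorem [11]. It is also related to the normalization of cone factorizations [6, 7]. The general result [7, Theorem 6] gives the radius $n$ where we obtain $\sqrt D$.

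**Lemma 3.2.** *Every bounded Slater instance can be scaled so that:*

(i) *for each $E\in\mathcal K$ with $\|E\|_{\rm F}\le1$, some $U\in\mathcal X$ satisfies $U\succeq E$;*

(ii) *$\|U\|_{\rm F}\le\sqrt D$ for every $U\in\mathcal X$.*

*Proof.* In this proof, a subscript $i$ denotes the $i$th block. The set
$$\mathcal B:=\{W\in\mathcal K\mid\langle W,U\rangle\le1\text{ for all }U\in\mathcal X\}$$
is compact by strict feasibility. It contains a positive multiple of $I$ because $\mathcal X$ is bounded. Therefore
$$\mathcal Q:=\{Q\in\mathcal K\mid\operatorname{tr}(QWQW)\le1\text{ for all }W\in\mathcal B\}$$
is compact and contains a positive definite matrix. Let $\bar Q\succ0$ maximize $\varphi(Q):=\sum_i n_i\log\det Q_i$ on $\mathcal Q$.

Scaling by $P=\bar Q^{-1/2}$ replaces $\mathcal B$ by $P^{-1}\mathcal BP^{-1}$ and $\mathcal Q$ by $P\mathcal QP$, and it shifts $\varphi$ by a constant. We may thus assume that $\bar Q=I$. In particular, $\|W\|_{\rm F}\le1$ on $\mathcal B$.

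If (i) failed, we could strictly separate $E$ from the closed convex set $\mathcal X-\mathcal K$. The separating matrix $W$ is a nonzero element of $\mathcal K$, so its maximum inner product with $\mathcal X$ is positive. Normalizing this maximum to $1$ gives $W\in\mathcal B$ and $\langle W,E\rangle>1$, which is impossible.

For (ii), fix $U\in\mathcal X$. Put $x_i:=\operatorname{tr}(U_i)/n_i$, and define $\Delta\in\mathcal M$ by $\Delta_i:=2x_iU_i-x_i^2I$. Let $W\in\mathcal B$ and $u_i:=\langle W_i,U_i\rangle\ge0$. Since $W_i^2\preceq\|W_i\|_{\rm F}W_i$ and $\sum_iu_i\le1$,
$$\langle W^2,\Delta\rangle\le\sum_i\bigl(2x_i\|W_i\|_{\rm F}u_i-x_i^2\|W_i\|_{\rm F}^2\bigr)\le\sum_iu_i^2\le1.$$
Thus $\operatorname{tr}\bigl(((I+s\Delta)W)^2\bigr)\le1+2s+s^2\|\Delta\|_{\rm op}^2$ for $s\ge0$. For small $s>0$, the matrix
$$Q(s):=(1+2s+s^2\|\Delta\|_{\rm op}^2)^{-1/2}(I+s\Delta)$$
therefore belongs to $\mathcal Q$. Optimality of $I$ gives
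$$0\ge\varphi(Q(s))=s\Bigl(\sum_in_i\operatorname{tr}\Delta_i-D\Bigr)+O(s^2).$$
Since $n_i\operatorname{tr}\Delta_i=(\operatorname{tr}U_i)^2\ge\|U_i\|_{\rm F}^2$, this proves (ii). ∎

**Theorem 3.3 (Upper bound for several blocks).** *Every bounded Slater instance has a scaling $P$ with $H(\mathcal V^P)\le\sqrt{2D}$.*

*Proof.* Use the scaling of Lemma 3.2. Given $X\in\mathcal V^P$ with $\epsilon:=\|X_-\|_{\rm F}>0$, choose $U\in\mathcal X$ with $\epsilon U\succeq X_-$. The feasible matrix $Y$ of Lemma 2.3 satisfies $\langle Y,U\rangle\ge0$. Hence $\|X-Y\|_{\rm F}^2=\epsilon^2\|Y-U\|_{\rm F}^2\le2D\epsilon^2$. ∎

### 3.3 Scaling without strict feasibility

In this subsection $\mathcal K=\mathcal S^n_+$.

**Theorem 3.4 (Two-step estimate after scaling).** *Suppose that $\mathcal X$ is nonempty and bounded, with largest rank $r$, and let $d$ be the singularity degree. For every $\tau>0$ there is a scaling $P$ with the following property. Let $\mathcal F$ be the minimal face of the scaled problem. For $X\in\mathcal V^P$, put $\epsilon:=\operatorname{dist}(X,\mathcal S^n_+)$ and $\delta:=\operatorname{dist}(X,\operatorname{span}\mathcal F)$. Then*
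$$\operatorname{dist}(X,\mathcal X)\le\sqrt{r(r-1)}\,\epsilon+(1+\tau)\delta,\tag{3.1}$$
$$\delta\le\epsilon+\sqrt2\,(n-r)^{1/4}\sqrt{\|X\|_{\rm op}\,\epsilon}+\tau\|X\|_{\rm F}^{1-2^{-d}}\epsilon^{2^{-d}}.\tag{3.2}$$
*The last term of (3.2) can be omitted if $d\le1$.*

*Proof.* For $d=0$ this is Proposition 3.1. Let $d\ge1$ and $p:=n-r$.

**Construction of the scaling.** Let $R_i\subseteq\mathbb R^n$ be the subspace corresponding to $\mathcal F_i$ in (2.1). Let $\Pi_i$ be the orthogonal projector onto $R_i\cap R_{i+1}^\perp$ for $i\le d$, and let $\Pi_{d+1}$ be the one onto $R_{d+1}$.

The compression of $Z_i$ to $R_i$ is positive semidefinite with kernel $R_{i+1}$. A scaling $P$ replaces $Z_i$ by $P^{-\top}Z_iP^{-1}$. After a scaling that commutes with all the $\Pi_i$, we therefore have the familiar normal form (compare [13])
$$Z_i=\Pi_i+B_i,\qquad B_i\perp\operatorname{span}\mathcal F_i.$$
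This leaves the block of the scaling on $R_{d+1}$ free. By Proposition 3.1, applied in order $r$, we can choose it so that
$$\operatorname{dist}(Y,\mathcal X)\le\sqrt{r(r-1)}\operatorname{dist}(Y,\mathcal F)\quad\text{for all }Y\in\mathcal V\cap\operatorname{span}\mathcal F.\tag{3.3}$$
For $r=0$, inequality (3.3) is trivial.

We keep the name $\mathcal V$ for this scaled space. Since $\mathcal V$ and $\operatorname{span}\mathcal F$ are intersecting affine spaces, there is a constant $c\ge\sum_i\|B_i\|_{\rm F}$ such that
$$\operatorname{dist}(X',\mathcal V\cap\operatorname{span}\mathcal F)\le c\operatorname{dist}(X',\operatorname{span}\mathcal F)\quad\text{for all }X'\in\mathcal V.\tag{3.4}$$

Put $w_i:=3^{d-i}$ for $i\le d$ and $w_{d+1}:=0$. For $t\in(0,1]$, we apply the further scaling $T:=\sum_it^{-w_i}\Pi_i$. It preserves every $\mathcal F_i$ and fixes $\operatorname{span}\mathcal F$ pointwise. The matrices
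$$t^{-2w_i}T^{-1}Z_iT^{-1}=\Pi_i+B_i(t)$$
are orthogonal to all elements of $\mathcal V^T$. A block $\Pi_jB_i\Pi_l$ can be nonzero only if $\min\{j,l\}<i$, and then $w_j+w_l-2w_i\ge w_i\ge1$. Consequently,
$$B_i(t)\perp\operatorname{span}\mathcal F_i,\qquad\|B_i(t)\|_{\rm F}\le t\|B_i\|_{\rm F}.\tag{3.5}$$
We show that every sufficiently small $t$ works. Let $X=TX'T$ with $X'\in\mathcal V$.

**Proof of (3.1).** The matrices $X$ and $X'$ have the same projection $X_0$ onto $\operatorname{span}\mathcal F$. All other blocks are multiplied by at least $1/t$, so $\|X'-X_0\|_{\rm F}\le t\delta$. By (3.4) and nonexpansiveness of this projection, some $Y\in\mathcal V\cap\operatorname{span}\mathcal F$ satisfies $\|X_0-Y\|_{\rm F}\le ct\delta$.

Since $\Pi_{d+1}X_+\Pi_{d+1}\in\mathcal F$, we also have $\operatorname{dist}(X_0,\mathcal F)\le\epsilon$. Now (3.3) gives
$$\operatorname{dist}(X,\mathcal X)\le\delta+ct\delta+\sqrt{r(r-1)}\,(\epsilon+ct\delta).$$
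This proves (3.1) once $(r+1)ct\le\tau$.

**Proof of (3.2).** Put $\rho:=\|X\|_{\rm F}$, $\Gamma_i:=\Pi_1+\dots+\Pi_i$, and $\delta_i:=\operatorname{dist}(X,\operatorname{span}\mathcal F_{i+1})$. Then $0=\delta_0\le\dots\le\delta_d=\delta$. For $1\le i\le d$, summing the identities $\langle\Pi_j+B_j(t),X\rangle=0$ over $j\le i$ and using (3.5) gives $\langle\Gamma_i,X\rangle\le ct\delta_{i-1}$. Hence
$$\langle\Gamma_i,X_+\rangle\le\sqrt p\,\epsilon+ct\delta_{i-1}.$$
We next use a variant of the estimate in [9, Lemma 3]:
$$\operatorname{dist}(X_+,\operatorname{span}\mathcal F_{i+1})^2\le2\|\Gamma_iX_+\|_{\rm F}^2=2\langle\Gamma_i,X_+^2\rangle\le2\|X\|_{\rm op}\langle\Gamma_i,X_+\rangle.$$
It follows that
$$\delta_i\le\epsilon+\sqrt2\,p^{1/4}\sqrt{\|X\|_{\rm op}\epsilon}+\sqrt{2ct\rho\,\delta_{i-1}}.\tag{3.6}$$

Let $b:=1+\sqrt2\,p^{1/4}$, and take $t$ so small that $2\sqrt{bct}\le\min\{b,\tau\}$. We claim that $\delta_i\le2b\rho^{1-2^{-i}}\epsilon^{2^{-i}}$. This holds for $i=0$. For $i\ge1$, the first two terms of (3.6) sum to at most $b\rho^{1-2^{-i}}\epsilon^{2^{-i}}$, because $\epsilon\le\rho$. By the inductive hypothesis, the third is at most
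$$2\sqrt{bct}\,\rho^{1-2^{-i}}\epsilon^{2^{-i}}.$$
This proves the claim. The same bound on the third term at $i=d$ gives (3.2). For $d=1$ that term vanishes. ∎

**Corollary 3.5 (Radial-type error bound after scaling).** *Under the assumptions of Theorem 3.4, for every $\tau>0$ the problem can be scaled so that, for all $X\in\mathcal S^n$ and with $\mathcal E_{\rm b}=\mathcal E_{\rm b}(X)$,*
$$\operatorname{dist}(X,\mathcal X)\le\bigl(2r+3(n-r)^{1/4}+6\bigr)\mathcal E_{\rm b}+3(n-r)^{1/4}\sqrt{\|X\|_{\rm F}\,\mathcal E_{\rm b}}+\tau\|X\|_{\rm F}^{1-2^{-d}}\mathcal E_{\rm b}^{2^{-d}}.$$

*Proof.* Apply Theorem 3.4, with $\min\{\tau/3,1/2\}$ in place of $\tau$, to the projection of $X$ onto $\mathcal V^P$. This projection is within $\mathcal E_{\rm b}$ of $X$ and within $2\mathcal E_{\rm b}$ of the cone, and its norm is at most $\|X\|_{\rm F}+\mathcal E_{\rm b}$. Subadditivity of $s\mapsto s^\gamma$ for $\gamma\in[0,1]$ then gives the stated constants. ∎

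The last term cannot be deleted in general. Scaling does not change Hölder exponents, and the exponent $2^{-d}$ is attained in [20, Example 2].

## 4 Tightness under every scaling

Following [1], we call $Y\in\mathcal X$ *nondegenerate* if no nonzero $M\in\mathcal L^\perp$ satisfies $MY=0$. If $\mathcal V$ contains some $U\succ0$, then every feasible $Y$ of rank $n-1$ is nondegenerate. Indeed, $M$ must be a multiple of $uu^\top$ with $Yu=0$ and $u\ne0$, while $\langle uu^\top,U-Y\rangle>0$.

A *test triple* $(Y,W,G)$ consists of a nondegenerate $Y\in\mathcal X$, a nonzero $W\in\mathcal K$ with $\langle W,Y\rangle=0$, and a matrix $G\in\mathcal M$ with $W+G\in\mathcal L^\perp$. Here $WY=0$, so nondegeneracy forces $G\ne0$.

A scaling $P$ carries a test triple to the test triple $(PYP^\top,P^{-\top}WP^{-1},P^{-\top}GP^{-1})$. Throughout this section we write
$$Q:=(P^\top P)^{-1},\qquad\|M\|_Q:=\|P^{-\top}MP^{-1}\|_{\rm F}=\sqrt{\operatorname{tr}(QMQM)}.$$
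In particular, $\|vv^\top\|_Q=v^\top Qv$.

**Lemma 4.1.** *For each test triple there is $\Delta\in\mathcal L$ such that $X_t:=Y+t\Delta$ satisfies, as $t\downarrow0$,*
$$\operatorname{dist}(X_t+tW,\mathcal K)=O(t^2),\qquad\langle G,X_t-Z\rangle\ge t\|W\|_{\rm F}^2\ \text{ for all }Z\in\mathcal X.\tag{4.1}$$
*Consequently, $H(\mathcal V^P)\|G\|_Q\ge\|W\|_Q$ for every scaling $P$.*

*Proof.* The matrices $BY+YB^\top$, with $B$ block diagonal, form a subspace whose orthogonal complement is $\{M\in\mathcal M\mid MY=0\}$. By nondegeneracy, this subspace and $\mathcal L$ span $\mathcal M$. Hence $\Delta:=BY+YB^\top-W$ belongs to $\mathcal L$ for some $B$. Then
$$X_t+tW=(I+tB)Y(I+tB)^\top-t^2BYB^\top,$$
which proves the first assertion. Since $WY=0$, we have $\langle W,X_t\rangle=-t\|W\|_{\rm F}^2$. Therefore
$$\langle G,X_t-Z\rangle=\langle W,Z-X_t\rangle\ge t\|W\|_{\rm F}^2.$$

By (4.1), $\operatorname{dist}(X_t,\mathcal X)\ge t\|W\|_{\rm F}^2/\|G\|_{\rm F}$ and $\operatorname{dist}(X_t,\mathcal K)\le t\|W\|_{\rm F}+O(t^2)$. Thus $H(\mathcal V)\ge\|W\|_{\rm F}/\|G\|_{\rm F}$. It remains to apply this to the scaled triple. ∎

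### 4.1 The case of a single block

The idea is to link two orthonormal bases, so that a small violation of positivity along a vector of the first forces a large displacement along a vector of the second. No scaling can favor the first basis as a whole, because $Q$ has the same trace in both.

A *conference matrix* of order $m$ has zero diagonal, off-diagonal entries $\pm1$, and mutually orthogonal columns. One exists whenever $m-1$ is an odd prime power [16]. Fix a conference matrix with $4\le m\le n$. Let $h_1,\dots,h_m\in\mathbb R^n$ be its columns, divided by $\sqrt{m-1}$ and padded with zeros. For $1\le a<m-1$, define
$$\mathcal V_a:=\left\{X\in\mathcal S^n\ \middle|\ aX_{jj}+h_j^\top Xh_j=a+1\ \ (j\le m),\quad X_{jj}=1\ \ (j>m)\right\}.\tag{4.2}$$

**Theorem 4.2 (Lower bound in every basis).** *The space $\mathcal V_a$ is a bounded Slater instance. For every invertible $P$:*

(i) $H(\mathcal V_a^P)\ge a\sqrt{m/(m-1)}$;

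(ii) *the supremum of $\operatorname{dist}_{\rm op}(X,\mathcal X)/\operatorname{dist}_{\rm nuc}(X,\mathcal S^n_+)$ over $X\in\mathcal V_a^P\setminus\mathcal S^n_+$ is at least $a$.*

*Proof.* Let $\Pi:=\sum_{j\le m}e_je_j^\top=\sum_{j\le m}h_jh_j^\top$. Summing the first $m$ constraints gives $\langle\Pi,X\rangle=m$ on $\mathcal V_a$. Hence the trace is $n$ on $\mathcal V_a$, and $\mathcal X$ is bounded. Also $I\in\mathcal V_a$.

Put $\alpha:=(m-1-a)/(m-2)\in(0,1]$ and $\beta:=a+1-\alpha>0$. For $j\le m$, let
$$Y_j:=\alpha(\Pi-e_je_j^\top)+\beta h_jh_j^\top+(I-\Pi).$$
Since $h_j\perp e_j$, this matrix is positive semidefinite with kernel $\mathbb Re_j$. It satisfies constraint $j$, because $\alpha+\beta=a+1$, and it satisfies the constraints with index above $m$. The other $m-1$ constraints share the left-hand side
$$a\Bigl(\alpha+\frac{\beta}{m-1}\Bigr)+\alpha\,\frac{m-2}{m-1}.$$
As $\langle\Pi,Y_j\rangle=(m-1)\alpha+\beta=m$, the first $m$ left-hand sides sum to $m(a+1)$. The shared value is therefore $a+1$. Thus $Y_j$ is feasible and has rank $n-1$. For every real $t_j$, it forms a test triple with
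$$W_j:=ae_je_j^\top,\qquad G_j:=h_jh_j^\top-t_j\Pi.$$

The $Q$-norms of $W_j$ and $G_j$ depend only on $\hat Q:=\Pi Q\Pi$. Put
$$x_j:=h_j^\top\hat Qh_j,\qquad y_j:=h_j^\top\hat Q^2h_j/\|\hat Q\|_{\rm F}.$$
Then
$$\sum_j\|W_j\|_Q=a\operatorname{tr}\hat Q,\qquad\sum_jx_j=\operatorname{tr}\hat Q,\qquad\sum_jy_j=\|\hat Q\|_{\rm F}.\tag{4.3}$$

**Proof of (i).** Choose $t_j=y_j/\|\hat Q\|_{\rm F}$. Expanding the square gives $\|G_j\|_Q^2=x_j^2-y_j^2$. So $x_j$ is the length of the plane vector $(\|G_j\|_Q,y_j)$. The triangle inequality and (4.3) yield
$$\Bigl(\sum_j\|G_j\|_Q\Bigr)^2\le(\operatorname{tr}\hat Q)^2-\|\hat Q\|_{\rm F}^2\le\Bigl(1-\frac1m\Bigr)(\operatorname{tr}\hat Q)^2,$$
where the last step uses $\operatorname{rank}\hat Q=m$. Comparing with (4.3), we find an index $j$ with
$$\|W_j\|_Q\ge a\sqrt{m/(m-1)}\;\|G_j\|_Q.\tag{4.4}$$
Lemma 4.1 now proves (i).

**Proof of (ii).** Choose $t_j=0$ instead. By (4.3), some $j$ satisfies $\|W_j\|_Q\ge a\|G_j\|_Q$. Let $(Y,W,G)$ be the corresponding scaled triple. Both $W$ and $G$ have rank one, so their nuclear and Frobenius norms agree. By (4.1),
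$$\operatorname{dist}_{\rm op}(X_t,\mathcal X)\ge\frac{t\|W\|_{\rm F}^2}{\|G\|_{\rm nuc}}\ge at\|W\|_{\rm F},\qquad\operatorname{dist}_{\rm nuc}(X_t,\mathcal S^n_+)\le t\|W\|_{\rm F}+O(t^2).$$
Let $t\downarrow0$. ∎

**Corollary 4.3 (Exact worst case).** *If $n\ge4$ is the order of a conference matrix, in particular if $n-1$ is an odd prime power, then*
$$\Lambda(\mathcal S^n_+)=\sqrt{n(n-1)}.$$
*Along all integers, $\Lambda(\mathcal S^n_+)/n\to1$.*

*Proof.* Letting $a\uparrow m-1$ and using Proposition 3.1 gives
$$\sqrt{m(m-1)}\le\Lambda(\mathcal S^n_+)\le\sqrt{n(n-1)}.$$
For the first claim, take $m=n$. For the second, let $m-1$ be the largest prime below $n$. The prime number theorem gives $m/n\to1$. ∎

**Remark 4.4 (Other norms).** A unitarily invariant norm that equals $1$ on $e_1e_1^\top$ lies between the operator and nuclear norms. By Proposition 3.1 and Theorem 4.2(ii), the worst case therefore has order $n$ for any two such norms on the two sides of (1.1).

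Linear systems behave differently. Given a bounded Slater instance in $\mathbb R^n_+$, scale it so that coordinate $i$ has maximum $1$ on $\mathcal X$, attained at $u^{(i)}$. For $x\in\mathcal V$ with $\epsilon=\|x_-\|_1>0$, apply Lemma 2.3 with $u=\epsilon^{-1}\sum_i(x_-)_iu^{(i)}$. As $\mathcal X\subseteq[0,1]^n$, this gives $\operatorname{dist}_\infty(x,\mathcal X)\le\|x_-\|_1$. For the pair of norms in Theorem 4.2(ii), linear systems thus admit the constant $1$, while semidefinite systems require $(1-o(1))n$.

**Remark 4.5 (Asymptotic tightness with constant one).** When $I\in\mathcal V$, the radial modulus of [15, Proposition 3.3] satisfies $\kappa(\rho)\le1+2(\sqrt n+\rho)$. Take $m=n$, $a=n-2$, and $P=I$ in (4.2). For small $t$, Lemma 4.1 supplies $X_t\in\mathcal V_a$ with
$$\|X_t\|_{\rm F}\le n+1,\qquad0<\epsilon:=\operatorname{dist}(X_t,\mathcal S^n_+)\le1,\qquad\operatorname{dist}(X_t,\mathcal X)\ge(n-3)\epsilon.$$
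The midpoint $M$ in (2.2) has $\|M\|_{\rm F}\le n+1$, so
$$\frac{\operatorname{dist}(M,\mathcal X)}{\kappa(\|M\|_{\rm F})\,\mathcal E_{\rm b}(M)}\ge\frac{2n-7}{2n+2\sqrt n+3}\to1$$
along conference orders. Hence that bound is asymptotically tight with constant $1$ in the sense of [15, Definition 2.4].

### 4.2 The case of several blocks

**Theorem 4.6 (Worst case for every block structure).** *If $n\ge2$, then $\sqrt D/15\le\Lambda(\mathcal K)\le\sqrt{2D}$ and $\Lambda(\mathcal K)\ge\sqrt n$. In particular, $\sqrt n\le\Lambda(\mathbb R^n_+)\le\sqrt{2n}$.*

*Proof.* The upper bound is Theorem 3.3.

Consider first $\mathcal V=\{X\in\mathcal M\mid\operatorname{tr}X=1\}$. Given $P$, let $z$ be a unit eigenvector of $Q$, supported in one block, for the least eigenvalue $\mu$. Use the test triple
$$Y=zz^\top,\qquad W=I-zz^\top,\qquad G=zz^\top-\mu^2\|Q\|_{\rm F}^{-2}I.$$
Here $\|W\|_Q^2=\|Q\|_{\rm F}^2-\mu^2$ and $\|G\|_Q=\mu\|W\|_Q/\|Q\|_{\rm F}$. Hence $H(\mathcal V^P)\ge\|Q\|_{\rm F}/\mu\ge\sqrt n$. This proves the theorem when $D\le200n$. From now on, assume that $D>200n$ and that $n_1$ is the largest block order. Then $n_1>200$.

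**Grouping the blocks.** Let $m$ be the largest power of two with $2m\le n_1$. For each block with $n_i\ge2$, let $m_i$ be the largest power of two not exceeding $\min\{n_i,m\}$. Then $m_i\ge2$ and $m_i>n_i/4$. Summing over these blocks gives
$$\sum m_i^2>(D-n)/16>199D/3200.$$

For each value $s$, arrange the blocks with $m_i=s$ into *groups* of $m/s$ blocks, discarding fewer than $m/s$ leftover blocks. The discarded blocks contribute less than $m(m/2+m/4+\cdots)=m^2$ to $\sum m_i^2$. Block $1$ forms a group by itself and contributes $m^2$. Hence the sum $D'$ of $m_i^2$ over the retained blocks satisfies
$$D'>199D/6400.\tag{4.5}$$
Below, $i$ ranges over retained blocks, $g$ over groups, and $j,l$ over $\{0,\dots,m-1\}$.

**The instance.** Call the first $m_i$ coordinates of block $i$ *active*, and number them from $0$. Let $v_{ij}$ be the active coordinate vector of block $i$ with number $j\bmod m_i$. Choose $m$ further coordinate vectors $f_j$ in block $1$. Call all remaining coordinates of $\mathbb R^n$ *idle*.

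For a power of two $s\ge2$, let $C$ be a Sylvester–Hadamard matrix of order $s/2$, normalized to be orthogonal. The matrix
$$O_s:=\begin{pmatrix}0&C\\C&0\end{pmatrix}$$
is orthogonal, has zero diagonal, and has squared entries at most $2/s$. A group $g$ with $m_i=s$ has $m$ active coordinates. On these coordinates, listed block by block, let $h_{gj}$ be column $j$ of $\operatorname{Diag}(O_s,\dots,O_s)$. Each $h_{gj}$ is supported in one block, and
$$v_{ij}^\top h_{gj}=0,\qquad\sum_im_i(v_{il}^\top h_{gj})^2\le2.\tag{4.6}$$

Put
$$A_j:=\sum_gh_{gj}h_{gj}^\top+\frac25\sum_im_iv_{ij}v_{ij}^\top+f_jf_j^\top.$$
Define $\mathcal V\subseteq\mathcal M$ by the equations $\langle A_j,X\rangle=1$ for all $j$, together with $X_{qq}=1$ for all idle $q$. The constraint matrices sum to a matrix $\succeq I$, so $\mathcal X$ is bounded. A positive definite diagonal element of $\mathcal V$ is obtained by taking the active entries small and solving for the entries along the $f_j$.

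**The test triples.** Fix $g$ and $j$, and write $h=h_{gj}$. Let
$$Y:=hh^\top+\sum_{l\ne j}\sigma_lf_lf_l^\top+\sum_{q\text{ idle}}e_qe_q^\top,\qquad\sigma_l:=1-\frac25\sum_im_i(v_{il}^\top h)^2.$$
By (4.6), $\sigma_l\ge1/5$ and $Y$ is feasible.

Suppose that $M=\sum_ly_lA_l+\sum_qz_qe_qe_q^\top$ satisfies $MY=0$. From $Me_q=0$ we get $z_q=0$. From $Mf_l=0$ we get $y_l=0$ for $l\ne j$. Then $0=Mh=y_jh$ gives $y_j=0$. So $Y$ is nondegenerate, and $(Y,A_j-hh^\top,hh^\top)$ is a test triple.

**Averaging.** Fix $P$ and put $H=H(\mathcal V^P)$. The norm $\|\cdot\|_Q$ is monotone on $\mathcal K$, so Lemma 4.1 gives
$$H\,h_{gj}^\top Qh_{gj}\ge\frac25\Bigl(\sum_i(m_iv_{ij}^\top Qv_{ij})^2\Bigr)^{1/2}.$$
Let $\theta_i$ be the trace of $Q$ over the active coordinates of block $i$, and let $\Theta_g:=\sum_{i\in g}\theta_i$. We sum over $j$, apply the triangle inequality, and use $\sum_jm_iv_{ij}^\top Qv_{ij}=m\theta_i$. This yields
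$$H\,\Theta_g\ge\frac25\,m\Bigl(\sum_i\theta_i^2\Bigr)^{1/2}.$$

Choose $g$ with $\Theta_g$ smallest. A group $g'$ with $|g'|$ blocks satisfies $\sum_{i\in g'}m_i^2=m^2/|g'|$. By the Cauchy–Schwarz inequality,
$$\sum_i\theta_i^2\ge\sum_{g'}\frac{\Theta_{g'}^2}{|g'|}\ge\frac{\Theta_g^2D'}{m^2}.$$
Therefore $H\ge\frac25\sqrt{D'}$, which exceeds $\sqrt D/15$ by (4.5). ∎

### 4.3 The case of a subspace

For subspaces containing $I$, [15, Corollary 3.4] gives the constant $1+2\sqrt n$. No scaling improves its order in the worst case.

**Theorem 4.7 (Worst case for subspaces).** *Let $n\ge3$. For every block structure, the supremum of $H^*(\mathcal V)$ over subspaces $\mathcal V\subseteq\mathcal M$ that contain a positive definite matrix lies between $\sqrt{n/18}$ and $\sqrt n$.*

*Proof.* Scale so that $I\in\mathcal V$. Then $X+\operatorname{dist}(X,\mathcal K)I$ is feasible for all $X\in\mathcal V$, which gives the upper bound.

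For the lower bound, let $\mathcal V$ consist of the matrices $\operatorname{Diag}(\pi(1),\dots,\pi(n))$, where $\pi$ is a polynomial of degree at most two. It contains $I$. The polynomial $(x-j)^2$ gives a feasible matrix with kernel $\mathbb Re_j$.

Fix $P$, put $H=H(\mathcal V^P)$, and let $u_j$ be the unit vector along $P^{-\top}e_j$. We may assume that $H$ is finite. Apply Lemma 4.1 to the scaled problem with $W=u_ju_j^\top$ and $G=-\operatorname{proj}_{\mathcal V^P}W$. It shows that this projection has norm at least $1/H$.

Take an orthonormal basis $X_1,X_2,X_3$ of $\mathcal V^P$. One of the six matrices $\pm X_l$, say $X$, satisfies
$$u_j^\top Xu_j\ge\beta:=\frac1{\sqrt3\,H}$$
for all $j$ in a set of size $\nu\ge n/6$. Collect these $u_j$ as the columns of $U$, and write $U=OR$ with $O^\top O=I_\nu$ and $R$ square and invertible.

The matrix $U^\top XU$ is diagonal, with entries at least $\beta$. Also $|\det R|\le1$ by Hadamard's inequality. Thus $O^\top XO$ is positive definite with determinant at least $\beta^\nu$. The inequality of arithmetic and geometric means gives
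$$1\ge\|O^\top XO\|_{\rm F}^2\ge\nu\beta^2\ge\frac{n}{18H^2}.\qquad∎$$

### 4.4 The case of singularity degree one

Let $1\le r<n$, and let $\mathcal V_0\subseteq\mathcal S^r$ be a bounded Slater instance. Partition $X\in\mathcal S^n$ so that $X_{[11]}$ has order $r$, and put
$$\mathcal V:=\{X\in\mathcal S^n\mid X_{[11]}\in\mathcal V_0,\ \operatorname{tr}X_{[22]}=0\}.\tag{4.7}$$
This problem has a bounded feasible set, largest rank $r$, and singularity degree one.

**Theorem 4.8 (Optimality of the two-step estimate).** *Let $\mathcal V$ be as in (4.7), let $P$ be invertible, and define $\epsilon$ and $\delta$ as in Theorem 3.4. Let $\alpha,\beta\ge0$.*

(i) *If $\operatorname{dist}(X,\mathcal X)\le\alpha\epsilon+\beta\delta$ on $\mathcal V^P$, then $\alpha\ge H^*(\mathcal V_0)$.*

(ii) *If $\delta\le\alpha\epsilon+\beta\sqrt{\|X\|_{\rm op}\epsilon}$ on $\mathcal V^P$, then $\beta\ge\sqrt2\,(n-r)^{1/4}$.*

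*Proof.* For (i), factor the first $r$ columns of $P$ as $OR$, with $O^\top O=I_r$ and $R$ invertible. The isometry $X\mapsto OXO^\top$ maps $\mathcal V_0^R$ onto $\mathcal V^P\cap\operatorname{span}\mathcal F$. It preserves both the distance to the cone and the distance to the feasible set. Since $\delta=0$ on its image, $\alpha\ge H(\mathcal V_0^R)$.

For (ii), put $p:=n-r$ and $Z:=P^{-\top}\operatorname{Diag}(0,I_p)P^{-1}$. By (4.7), the scaled problem satisfies
$$\mathcal L+\operatorname{span}\mathcal F=\{Z\}^\perp.\tag{4.8}$$
Let $z$ be a unit eigenvector for the least positive eigenvalue $\mu$ of $Z$, so that $\mu\le\|Z\|_{\rm F}/\sqrt p$. Take a feasible $Y$ of rank $r$ and a unit eigenvector $f$ for its largest eigenvalue $\lambda$. Since $Zf=0$, the matrix
$$\Delta(s):=s\lambda(fz^\top+zf^\top)+s^2\lambda\bigl(zz^\top-\mu Z/\|Z\|_{\rm F}^2\bigr)$$
is orthogonal to $Z$. By (4.8), there is $C(s)\in\operatorname{span}\mathcal F$ of size $O(s)$ such that $X(s):=Y+C(s)+\Delta(s)\in\mathcal V^P$.

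For small $s>0$, the matrix $Y+C(s)$ is positive definite on $\ker Z$. Its inverse on that space satisfies $f^\top(Y+C(s))^{-1}f=1/\lambda+O(s)$. Taking a Schur complement, we see that
$$Y+C(s)+s\lambda(fz^\top+zf^\top)+(s^2\lambda+cs^3)zz^\top\succeq0$$
for a constant $c$. At $X(s)$ we therefore have
$$\epsilon\le s^2\lambda/\sqrt p+O(s^3),\qquad\delta\ge\sqrt2\,s\lambda,\qquad\|X(s)\|_{\rm op}=\lambda+O(s).$$
Insert these into the assumed inequality, divide by $s$, and let $s\downarrow0$. This gives $\sqrt2\,\lambda\le\beta\lambda p^{-1/4}$. ∎

By Corollary 4.3, the value $H^*(\mathcal V_0)$ can approach $\sqrt{r(r-1)}$ when $r-1$ is an odd prime power, and can be $(1-o(1))r$ in general. One family thus matches the dimension-dependent coefficients of (3.1) and (3.2) together.

**Remark 4.9 (Optimality systems of semidefinite programs).** Under strict complementarity, the optimality system studied in [15, Section 5] has $d\le1$. If the optimal set is bounded, Theorem 3.4 applies without its last term, and $r$ is the largest rank of a primal solution. The lower bounds also occur within this class. Indeed, (4.7) is the optimality system of
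$$\min\{\operatorname{tr}X_{[22]}\mid X_{[11]}\in\mathcal V_0,\ X\succeq0\}.$$
This program is strictly feasible, and it is strictly complementary with dual slack $\operatorname{Diag}(0,I_{n-r})$.

## 5 Convergence rates for optimally scaled alternating projections

The conclusion of [15] asks how explicit error bounds translate into explicit convergence rates. Let $\Phi:=\operatorname{proj}_{\mathcal V}\circ\operatorname{proj}_{\mathcal K}$. For an integer $\ell\ge1$, define
$$c_\ell(\mathcal V):=\sup_{X\in\mathcal V\setminus\mathcal K}\left(\frac{\operatorname{dist}(\Phi^\ell(X),\mathcal X)}{\operatorname{dist}(X,\mathcal X)}\right)^{1/\ell},$$
with value $0$ if $\mathcal V\subseteq\mathcal K$. Part (i) below is the classical passage from linear regularity to linear convergence [2]. We include its proof because we need the precise constant.

**Theorem 5.1 (Exact worst-case rate).** *Let $\ell\ge1$.*

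(i) *If $\mathcal V\not\subseteq\mathcal K$ and $H=H(\mathcal V)$ is finite, then $c_\ell(\mathcal V)\le1-H^{-2}$.*

(ii) *The instance (4.2) satisfies $c_\ell(\mathcal V_a^P)\ge1-(m-1)/(ma^2)$ for every invertible $P$.*

*Consequently, if $n\ge4$ is the order of a conference matrix, then*
$$\sup_{\mathcal V}\inf_Pc_\ell(\mathcal V^P)=1-\frac1{n(n-1)},$$
*where $\mathcal V$ ranges over bounded Slater instances in $\mathcal S^n$. For $\mathbb R^n_+$, the corresponding quantity is at most $1-1/(2n)$ for every $n$.*

*Proof.* For (i), note that $H\ge1$. Let $X\in\mathcal V$, $Z:=X_+$, and $X':=\Phi(X)$. The standard inequality for projections gives
$$\operatorname{dist}(Z,\mathcal X)^2\le\operatorname{dist}(X,\mathcal X)^2-\operatorname{dist}(X,\mathcal K)^2\le(1-H^{-2})\operatorname{dist}(X,\mathcal X)^2.\tag{5.1}$$

As $\mathcal X\subseteq\mathcal V$, the points $Z$ and $X'$ have the same projection $Y$ onto $\mathcal X$. The triangle $YX'Z$ has a right angle at $X'$. Put $x=\|X'-Y\|_{\rm F}$, $y=\|Z-X'\|_{\rm F}$, and $z=\|Z-Y\|_{\rm F}$. The hypotenuse lies in $\mathcal K$, so if $x>0$ then
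$$x\le H\operatorname{dist}(X',\mathcal K)\le Hxy/z.$$
Thus $y\ge z/H$ and $x^2\le(1-H^{-2})z^2$. The last inequality also holds if $x=0$. Together with (5.1), it gives $\operatorname{dist}(X',\mathcal X)\le(1-H^{-2})\operatorname{dist}(X,\mathcal X)$. Iterating proves (i).

For (ii), take the scaled triple $(Y,W,G)$ given by (4.4). Multiply $W$ and $G$ by a common factor so that $W=uu^\top$ with $u$ a unit vector. Let $N:=\operatorname{proj}_{\mathcal L}W=-\operatorname{proj}_{\mathcal L}G$. By nondegeneracy and (4.4),
$$0<\sigma:=\|N\|_{\rm F}^2\le(m-1)/(ma^2).$$
Every feasible $Z$ satisfies $\langle N,Z-Y\rangle=u^\top Zu\ge0$. Hence $\operatorname{dist}(Y-sN,\mathcal X)=s\|N\|_{\rm F}$ for all $s\ge0$.

Zero is a simple eigenvalue of $Y$. For small $s>0$, the matrix $Y-sN$ therefore has exactly one negative eigenvalue. This eigenvalue is $-s\sigma+O(s^2)$, with eigenvector $u+O(s)$. It follows that
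$$\Phi(Y-sN)=Y-s(1-\sigma)N+O(s^2).$$
Since $\Phi$ is nonexpansive, $\Phi^\ell(Y-sN)=Y-s(1-\sigma)^\ell N+O(s^2)$ for fixed $\ell$. Letting $s\downarrow0$ gives $c_\ell\ge1-\sigma$, which proves (ii).

The final statements follow from (i), Proposition 3.1, and Theorem 3.3, together with (ii) for $m=n$ and $a\uparrow n-1$. ∎

## 6 Conclusions and remarks

For bounded feasible sets, a congruence can remove every condition number from a radial-type error bound, but the dependence on the dimension remains. Under strict feasibility, the worst-case constant has order $(\sum_in_i^2)^{1/2}$. For a single block whose order $n\ge4$ is that of a conference matrix, the analytic center already gives the optimal worst-case scaling.

These results have three limitations. Firstly, all distances are measured in the scaled coordinates. The scaling in Theorem 3.4 uses facial reduction certificates and may have a very large condition number. Secondly, Theorem 4.8 concerns the separate estimates (3.1) and (3.2). We do not claim that the coefficients of the merged bound in Corollary 3.5 are optimal. Thirdly, the lower bound in Theorem 5.1 is a worst case over starting points, which may depend on the scaling and on the number of steps.

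We have not determined the exact value of $\Lambda(\mathcal S^n_+)$ at orders without a conference matrix, nor the exact value of $\Lambda(\mathbb R^n_+)$ between $\sqrt n$ and $\sqrt{2n}$.

## References

1. F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* 77, 1997.
2. H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* 38, 1996.
3. A. Belloni and R. M. Freund. Projective re-normalization for improving the behavior of a homogeneous conic linear system. *Math. Program.* 118, 2009.
4. J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83, 1981.
5. S. Boyd and L. El Ghaoui. Method of centers for minimizing generalized eigenvalues. *Linear Algebra Appl.* 188–189, 1993.
6. J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153, 2015.
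7. A. Brown, K. Pashkovich, and L. Tunçel. Normalizations of factorizations over convex cones and their effects on extension complexity. arXiv:2501.03025.
8. D. Dadush, S. Huiberts, B. Natura, and L. A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. arXiv:1912.06252.
9. L. Ding and M. Udell. A strict complementarity approach to error bound and sensitivity of solution of conic programs. arXiv:2012.00183.
10. F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616.
11. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, 1948.
12. S. B. Lindstrom, B. F. Lourenço, and T. K. Pong. Error bounds, facial residual functions and applications to the exponential cone. arXiv:2010.16391.
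13. M. Liu and G. Pataki. Exact duality in semidefinite programming based on elementary reformulations. *SIAM J. Optim.* 25, 2015.
14. B. F. Lourenço. Amenable cones: error bounds without constraint qualifications. *Math. Program.* 186, 2021.
15. M. Nishijima, G. Li, and B. F. Lourenço. Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013, 2026.
16. R. E. A. C. Paley. On orthogonal matrices. *J. Math. and Phys.* 12, 1933.
17. J. Peña and N. Soheili. Solving conic systems via projection and rescaling. *Math. Program.* 166, 2017.
18. S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM J. Control* 13, 1975.
19. G. Sonnevend. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In *System Modelling and Optimization*, Springer, 1986.
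20. J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.
21. Z. Xiong and R. M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942.
22. S. Zhang. Global error bounds for convex conic problems. *SIAM J. Optim.* 10, 2000.
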